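# Decentralized Wireless Averaging with Link-Dependent Channels: One-Shot Schemes Can Need Nearly Orthogonal Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DWFL algorithm of Chen et al., $N$ workers transmit simultaneously and all obtain a private average from $O(1)$ channel uses per coordinate. The algorithm assumes that a channel gain depends only on its sender. We show that this assumption cannot be removed. Our lower bounds cover all one-shot (non-interactive) schemes, including nonlinear and randomized ones, and concern mean squared error for worst-case inputs. Let $P$ be the SNR, $\tau$ the number of channel uses per coordinate, and $\ell=\ln(N(1+P))$.

On an explicit channel with gains $\pm1$, in every dimension and with full channel knowledge, error $O(1/P)$ as $P\to\infty$ requires $\tau\ge N/4$. This is half the cost of orthogonal transmission, and it is attained when $N$ and the dimension are even. For $P\ge1$ and $1\le\tau\le N/(5\ell)$, the optimal error on this channel is $\tau^{-2}$ up to a factor $O(\ell^2)$.

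Under independent Rayleigh fading or uniform random phases, with full channel knowledge, $n\le N/(400\ell)$ channel uses in total leave error $\Omega(1/(n\ell))$ with high probability. If transmitters know only their own outgoing gains and $\tau\geq1$, error $O(N^{-2})$ requires $\tau=\Omega(\sqrt N/\ell)$ in every dimension.

## I. Introduction

Wireless devices that train a common model must repeatedly average high-dimensional vectors. Since simultaneous signals add in the air, a server can receive the sum of all these vectors in the time it takes to receive one. The privacy noises add as well, which lowers each worker's privacy budget by a factor of order $\sqrt N$ [2].

Chen, Yu, Zou, Yu and Cheng [1] obtain both benefits without a server. In their algorithm DWFL, every worker inverts its channel gain, all transmit at once, and each hears the sum of the others. This works because they take the gain from worker $k$ to be the same at every receiver. When gains depend on the link, an inversion that suits one receiver generally fails at the others.

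Two questions follow. Can a better code restore the one-shot exchange, perhaps by using nonlinear modulation, long blocks or complete channel knowledge? If not, how much of the advantage over orthogonal transmission remains?

We answer the first question negatively. For the second, we exhibit a channel on which the advantage at high SNR is exactly a factor of two, compared with a factor of $N$ in the model of [1]. Our contributions are as follows.

- We prove a lower bound on the *ladder channel* $h_{ik}=\operatorname{sgn}(i-k)$ for every one-shot scheme, dimension and SNR (Theorem 4.2). A tree scheme matches it up to logarithms for $P\ge1$ and $1\le\tau\le N/(5\ell)$. For fixed sensitivity and noise per worker, its per-round privacy budget is $O(\sqrt{\log N/N})$.
- For independent, symmetric, bounded random gains and full channel knowledge, we bound the total number of channel uses (Theorem 4.3). For scalar inputs, unit-modulus gains and $P\ge N$, polling a random sample of workers is optimal up to a constant in the range of the theorem.
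- For i.i.d. symmetric gains and local transmitter knowledge, we prove a polynomial bound per coordinate in every dimension (Theorem 4.4).

The bounds concern a single exchange and hold with or without a privacy requirement. They do not apply to protocols that relay received signals, so they are not lower bounds on multi-round learning.

## II. Related Work

Several designs address link-dependent gains. Lin, Gong and Huang [3] achieve one-step aggregation with at least $N-1$ transmit antennas per device. Chen and Malitsky [4] precode over several slots. Ziaeddini, Yakimenka and Kliewer [5] treat private learning with unequal magnitudes. They assume that phases are compensated and work with weighted averages.

The closest converse for arbitrary codes is due to Suh, Goela and Gastpar [6], who study multicasting a sum over deterministic networks. In their symmetric many-user network, the rate stays within a factor of two of the cut-set bound. Dong, Sun and Jafar [7] study the degrees of freedom with two transmitters and two receivers. Karamchandani, Niesen and Diggavi [8] show that most mismatched two-user channels offer no computation gain. We know of no earlier converse for arbitrary codes on a fully connected Gaussian network with known gains in which serving all receivers costs a factor polynomial in $N$.

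For exact linear schemes, such a bound follows from a rank count. Rank does not settle the nonlinear problem. Signal alignment achieves full degrees of freedom for compute-and-forward [9], and on the ladder channel all workers can learn the *parity* of $N$ bits from one high-SNR channel use.

Our proofs use the submodularity of the entropy of sums, due to Kaimanovich and Vershik [10] and Madiman [11]. Theorem 4.3 bounds a trace by a mutual information, in the spirit of Lee, Barnes and Özgür [12], and treats a quadratic form as in [13]. Our algorithm adapts the binary tree mechanism [14], [15].

## III. Preliminaries and Model

There are $N\ge2$ full-duplex workers. Worker $k$ holds $x_k\in[-1,1]^d$, and all want $\bar x=\frac1N\sum_kx_k$. Over $n=\tau d$ channel uses, worker $i$ receives
$$Y_i=\sum_{k\ne i}h_{ik}X_k+Z_i\in\mathbb C^n,$$
where the $Z_i\sim\mathcal{CN}(0,\mathbf I)$ are independent. Write $H=(h_{ik})$ and $\ell=\ln(N(1+P))$, where $P>0$.

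**Definition 3.1.** In a *one-shot scheme*, worker $k$ sends $X_k=f_k(x_k,R)$, where $\mathbb E\|f_k(x,R)\|^2\le nP$ for every $x$. Worker $i$ outputs a function $\hat x_i$ of $(Y_i,x_i,R)$. Here $R$ contains all random coins and is independent of the channel noise. The *error* is
$$\mathcal E=\max_i\ \sup_{x_1,\dots,x_N}\ \tfrac1d\,\mathbb E\|\hat x_i-\bar x\|^2 .$$

The maps are arbitrary measurable functions. Except in Theorem 4.4, they may depend on all of $H$. Making every coin public only strengthens the lower bounds. In our algorithm, the coins are private.

**Definition 3.2.** An exchange is *$(\epsilon,\delta)$-private at sensitivity $\Delta$* if the following holds for all $i\neq k$. When $x_k$ changes by at most $\Delta$ in Euclidean norm, the two laws $Q,Q'$ of worker $i$'s view satisfy $Q(E)\le e^\epsilon Q'(E)+\delta$ for every event $E$.

As in [1], this is a per-round guarantee against a single worker.

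**Definition 3.3.** The *ladder channel* has $h_{ik}=1$ for $k<i$ and $h_{ik}=-1$ for $k>i$.

Table I lists uncoded baselines for $|h_{ik}|=1$ and even $N$ and $d$. Each complex symbol carries two coordinates. In the first three rows, a worker sends $\sqrt{\tau P}\,x_k$ once, with a phase correction in the first row. A receiver then adds at most $2\tau$ observations per coordinate, each with noise variance $1/(2\tau P)$.

**Table I. Baselines**

| Channel | Scheme | $\tau$ | Error at most |
|---|---|---|---|
| $h_{ik}=h_k$ | All workers share a slot, as in [1] | $1/2$ | $1/(N^2P)$ |
| Ladder | Workers $2j-1$ and $2j$ share a slot | $N/4$ | $1/(N^2P)$ |
| Any | Orthogonal slots | $N/2$ | $1/(N^2P)$ |
| Any | Two rounds: align at one worker, which clips and rebroadcasts the average | $1$ | $2/P$ |

The last scheme is not one-shot, and it makes one worker a server.

## IV. Algorithm and Analysis

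We first give a private scheme for the ladder channel and then prove the lower bounds.

Let $m=2^q$ with $2\le m\le N$. Divide the workers into $m$ consecutive groups of size at most $\lceil N/m\rceil$, and place these in order at the leaves of a complete binary tree. Let $S_u$ be the set of workers under vertex $u$. Fix $\sigma\ge0$ and put $c^2=P/(1+2\sigma^2)$.

**Algorithm 1 (tree exchange).**

1. *Encoding.* For each non-root vertex $u$, worker $k$ forms $c(\mathbf 1\{k\in S_u\}x_k+G_{k,u})$, with independent $G_{k,u}\sim\mathcal N(0,\sigma^2\mathbf I)$.
2. *Exchange.* All workers transmit together. Two sibling vertices occupy the real and imaginary parts of $d$ channel uses. Let $y_{i,u}$ be what worker $i$ receives for $u$, divided by $c$.
3. *Decoding.* Worker $i$ outputs $\frac1N(x_i+\sum_u\pm y_{i,u})$. The sum runs over the $q$ siblings of the vertices on its leaf-to-root path. The sign is $+$ if $S_u$ precedes $i$, and $-$ otherwise.

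The power constraint holds, and $\tau=m-1$.

### A. Analysis on Privacy Leakage

**Lemma 4.1** ([16, Theorem A.1]). Let $\epsilon,\delta\in(0,1)$. Adding $\mathcal N(0,s^2\mathbf I)$ to a query of Euclidean sensitivity $\Delta$ is $(\epsilon,\delta)$-differentially private if
$$s>s_0:=\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon .$$

**Theorem 4.1.** Put $s^2=(N-1)\sigma^2+(1+2\sigma^2)/(2P)$. On the ladder channel, Algorithm 1 has error
$$\mathcal E\le\frac1{m^2}+\frac{qs^2}{N^2}.$$
For $\epsilon,\delta\in(0,1)$, it is $(\epsilon,\delta)$-private at sensitivity $\Delta$ whenever $s>\sqrt q\,s_0$.

*Proof.* We have $y_{i,u}=\sum_{k\in S_u\setminus\{i\}}h_{ik}x_k+\nu_{i,u}$. For fixed $i$, the $\nu_{i,u}$ are independent $\mathcal N(0,s^2\mathbf I)$ vectors, independent of worker $i$'s coins. Each $x_k$ with $k\neq i$ occurs in $q$ of these observations. Their joint sensitivity is therefore at most $\sqrt q\,\Delta$, and Lemma 4.1 gives privacy.

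The $q$ sets used in decoding partition the workers outside $i$'s group, and each set lies on one side of $i$. The output thus omits fewer than $N/m$ inputs. Each coordinate has bias at most $1/m$ and variance $qs^2/N^2$. ∎

For fixed $\sigma>0$, $\Delta$ and $\delta$, the budget is $O(\sqrt{\log N/N})$.

### B. Analysis on the Ladder Channel

We write $\mathsf h$ for differential entropy in nats and identify $\mathbb C^n$ with $\mathbb R^{2n}$. The next lemma collects standard facts. Part (b) is the submodularity of [10], [11].

**Lemma 4.2.**

(a) If $W\in\mathbb R^p$ can be estimated from $O$ and fresh randomness with $\mathbb E\|\hat W-W\|^2\le pv$, then $\mathsf h(W\mid O)\le\frac p2\ln(2\pi ev)$.

(b) Let $U_k$ be independent square-integrable vectors and $\Gamma$ an independent nondegenerate Gaussian vector. Put $F(J)=\mathsf h(\sum_{k\in J}U_k+\Gamma)-\mathsf h(\Gamma)$. For disjoint $J$ and $K$,
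$$F(J\cup K)-F(J)=I\Big((U_k)_{k\in K};\sum_{k\in J\cup K}U_k+\Gamma\Big).$$
This quantity is nonincreasing in $J$ and is at most $\sum_{k\in K}[F(J\cup\{k\})-F(J)]$.

(c) If $A$ and $B$ are independent given $U$, then $I(U;A,B)\le I(U;A)+I(U;B)$.

*Proof.* (a) We have $\mathsf h(W\mid O)\le\mathsf h(W-\hat W)$, and the Gaussian maximizes entropy at a given second moment.

(b) The identity follows from independence. Enlarging $J$ adds independent noise to the observation, so data processing gives monotonicity. Adding the elements of $K$ one at a time gives the last claim.

(c) We have $I(U;B\mid A)\le I(U,A;B)=I(U;B)$. ∎

We also use the lemma conditionally on side information. In (a), the side information can be included in $O$, so the error bound need only hold on average over it.

The idea of the main proof is to give an observer a prefix sum and a suffix sum that overlap in one group. Each sum records both signals and inputs. Subtracting the signals reproduces what that group hears, while adding the inputs counts that group twice. Together these reveal the group's input. However, the information in successive prefix sums telescopes to roughly what one receiver can hear.

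**Theorem 4.2.** Let $2\le m\le N$ be an integer and $b=\lfloor N/m\rfloor$. For all $d$, $n$ and $P$, every one-shot scheme on the ladder channel satisfies
$$\mathcal E\ \ge\ \frac{b^2}{7N^2}\,\big(1+2mb^2P\big)^{-4\tau/m}.\tag{1}$$

*Proof.* Fix a positive $D\ge N^2\mathcal E/b^2$. Divide the first $mb$ workers into $m$ consecutive groups of size $b$. Give all members of group $a$ the input $W_a$, where the $W_a$ are independent and uniform on $[-1,1]^d$. Give the remaining workers input $0$.

Let $V_a$ be the sum of the signals sent by group $a$, so that $\mathbb E\|V_a\|^2\le b^2nP$. Put $U_a=(V_a,W_a)$. Subscripts such as ${<}a$ denote sums over groups. All entropies and informations are conditional on $R$, and estimators may use $R$. Given $R$, the $U_a$ are independent.

*Step 1: the decoders.* A member of group $a$ receives $V_{<a}-V_{>a}+Z$ plus a function of $(W_a,R)$, where $Z\sim\mathcal{CN}(0,\mathbf I)$. Given only $V_{<a}-V_{>a}+Z$, we can draw a fresh copy of $W_a$ and simulate this worker. We then multiply its output by $N/b$ and subtract the copy. This defines a randomized estimator $\phi_a$ with
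$$\mathbb E\|\phi_a(V_{<a}-V_{>a}+Z)-W_{<a}-W_{>a}\|^2\le dD.\tag{2}$$

*Step 2: a prefix and a suffix reveal their overlap.* Let $\Gamma=(Z',G)$ and $\Gamma'=(Z'',G')$, where $Z',Z''\sim\mathcal{CN}(0,\frac12\mathbf I)$ and $G,G'\sim\mathcal N(0,\frac D2\mathbf I)$ are independent of each other and of everything else. Define
$$A_a=U_{\le a}+\Gamma,\qquad B_a=U_{\ge a}+\Gamma'.$$
Superscripts denote the two components. Then
$$A_a^{(1)}-B_a^{(1)}=V_{<a}-V_{>a}+Z'-Z'',$$
$$A_a^{(2)}+B_a^{(2)}=W_{<a}+W_{>a}+2W_a+G+G'.$$
Since $Z'-Z''\sim\mathcal{CN}(0,\mathbf I)$, inequality (2) shows that
$$\hat W_a=\tfrac12\Big(A_a^{(2)}+B_a^{(2)}-\phi_a\big(A_a^{(1)}-B_a^{(1)}\big)\Big)$$
has mean squared error at most $(dD+dD)/4=dD/2$. As $\mathsf h(W_a)=d\ln2$, Lemma 4.2(a) and (c) give
$$I(U_a;A_a)+I(U_a;B_a)\ge\kappa:=\frac d2\ln\frac4{\pi eD}.$$

At the two ends, one term suffices. Indeed, $A_1^{(2)}=W_1+G$ gives $I(U_1;A_1)\ge\kappa$, and likewise $I(U_m;B_m)\ge\kappa$. Hence
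$$m\kappa\le\sum_{a<m}I(U_a;A_a)+\sum_{a>1}I(U_a;B_a).\tag{3}$$

*Step 3: telescoping.* By Lemma 4.2(b), the first sum in (3) equals $\mathsf h(A_{m-1})-\mathsf h(\Gamma)$. The conditional variances of the $V_a$ given $R$ add, so Lemma 4.2(a) gives
$$\mathsf h(A_{m-1}^{(1)})-\mathsf h(Z')\le n\ln(1+2mb^2P).$$
Now add fresh $\mathcal{CN}(0,\frac12\mathbf I)$ noise to $A_{m-1}^{(1)}$ and apply $\phi_m$. This estimates $A_{m-1}^{(2)}=W_{<m}+G$ with mean squared error at most $3dD/2$. Therefore
$$\mathsf h(A_{m-1}^{(2)}\mid A_{m-1}^{(1)})-\mathsf h(G)\le\tfrac d2\ln3.$$

The second sum in (3) obeys the same bound, using $-B_2^{(1)}$ and $\phi_1$. Thus
$$m\kappa\le2n\ln(1+2mb^2P)+d\ln3.$$
Since $d\ln3\le\frac{md}2\ln3$, we obtain $D\ge\frac4{3\pi e}(1+2mb^2P)^{-4\tau/m}$. Finally, $4/(3\pi e)>1/7$. ∎

**Corollary 4.1.** The following hold on the ladder channel.

(i) For fixed $N$ and $\tau$, error $O(1/P)$ as $P\to\infty$ requires $\tau\ge N/4$, even if $d$ grows with $P$. This value is attained for even $N$ and $d$.

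(ii) If $P\ge1$ and $1\le\tau\le N/(5\ell)$, the optimal error $\mathcal E^*$ satisfies
$$\frac1{6000\,\tau^2\ell^2}\le\mathcal E^*\le\frac5{\tau^2}.$$

*Proof.* For (i), take $m=N$ in (1) and use Table I.

For the lower bound in (ii), take $m=\lceil4\tau\ell\rceil\le5\tau\ell\le N$. Then $b\ge N/(2m)$ and $1+2mb^2P\le1+N^2P\le e^{2\ell}$. So (1) is at least $1/(28e^2m^2)\ge1/(6000\tau^2\ell^2)$.

For the upper bound, use Algorithm 1 with $\sigma=0$ and with $m$ the largest power of two not exceeding $\tau+1$. Then $m>\tau/2$ and $q\le2\ell$. The error is at most $4/\tau^2+\ell/N^2\le5/\tau^2$. ∎

**Remark 4.1 (the bandwidth cost of private accuracy).** With sender-only gains, an exchange calibrated by Lemma 4.1 has error about $s_0^2/N^2$ at constant $\tau$. Suppose $P\ge1$, $\tau\ge1$ and $1\le s_0\le N/2$. By (ii), reaching error $s_0^2/N^2$ on the ladder channel requires
$$\tau\ge \frac{N}{78\,s_0\,\ell}.$$
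Conversely, run Algorithm 1 with $N/(2s_0)<m\le N/s_0$ and $s^2=2qs_0^2$. It is $(\epsilon,\delta)$-private, has $\tau<N/s_0$, and has error at most $(4+2q^2)s_0^2/N^2$.

**Remark 4.2 (a reciprocal example).** Let $N$ be even and $h_{ik}=\mathrm j^{|i-k|}$, where $\mathrm j^2=-1$. This describes workers a quarter wavelength apart on a lossless line. For even $i$ and odd $k$, we have $h_{ik}=\mathrm j^{i}\mathrm j^{-k}\operatorname{sgn}(i-k)$.

Form the groups from odd workers, absorb $\mathrm j^{-k}$ into $X_k$, and give all other workers input $0$. In Step 1, simulate the even worker that follows the group. The same proof gives (1) with $b=\lfloor N/(2m)\rfloor$ for $2\le m\le N/2$.

### C. Analysis on Random Channels with Full Knowledge

Random gains are also an obstacle, even when the code is chosen after the channel is seen. Call a random variable *symmetric* if it has the same law as its negative.

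**Theorem 4.3.** Suppose the gains $h_{ik}$ with $i>k$ are independent and symmetric, with $|h_{ik}|\le1$. Let $n\ell\le N/200$. With probability at least $1-e^{-N}$ over $H$, every one-shot scheme with $n$ channel uses, in any dimension, has
$$\mathcal E\ge\frac1{22000\,n\ell}.$$

*Proof.* Put $\Lambda=n\ell$ and $M=\lfloor N/2\rfloor$. The hypothesis forces $N\ge200$ and $\Lambda>5$. Let
$$m=\lceil72\Lambda\rceil\le73\Lambda\le M,\qquad b=\lfloor M/m\rfloor\ge N/(5m).$$
Divide the first $mb$ workers into $m$ groups of size $b$. Group $a$ holds $w_a\mathbf 1$, where the $w_a$ are independent uniform signs. All other workers hold $0$. Call workers $M+1,\dots,2M$ the *listeners*.

For $\theta=(\theta_k)\in(\mathbb C^n)^{mb}$ and a listener $i$, put $v_a=\sum_{k\in\text{group }a}h_{ik}\theta_k$. Let $\rho_i(\theta)$ be the minimum mean squared error of estimating $\sum_aw_a$ from $Y=\sum_aw_av_a+Z$, with the $v_a$ known. Let $\bar\rho$ be the average of $\rho_i$ over the listeners.

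*Step 1: reduction to a ball.* Fix $H$ and a scheme. Given $R$, worker $k$ in group $a$ sends a constant plus $w_a\theta_k$, where
$$\theta_k=\tfrac12\big(f_k(\mathbf 1,R)-f_k(-\mathbf 1,R)\big).$$
We have $\mathbb E\|\theta\|^2\le MnP$. Averaging the coordinates of $(N/b)\hat x_i$ shows that $\mathbb E\bar\rho(\theta)\le N^2\mathcal E/b^2$. By Markov's inequality, some $\theta$ in the ball $\mathcal B=\{\|\theta\|^2\le3MnP\}$ has $\bar\rho(\theta)\le3N^2\mathcal E/b^2$.

It therefore suffices to prove that $\bar\rho\ge m/4$ throughout $\mathcal B$. This gives
$$\mathcal E\ge\frac{mb^2}{12N^2}\ge\frac1{300m}\ge\frac1{22000\Lambda}.$$

*Step 2: one point of the ball.* Fix $\theta\in\mathcal B$ and a listener $i$, and condition on the $v_a$. Put $\mu=\mathbb E[w\mid Y]$ and $K=\mathbb E\mu\mu^\top$. Then $0\preceq K\preceq\mathbf I$. Also $\sum_a\|v_a\|^2\le b\|\theta\|^2\le N^2nP$. Pinsker's inequality and the independence of the $w_a$ give
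$$\operatorname{tr}K\le2\sum_aI(w_a;Y)\le2I(w;Y)\le2n\ln(1+N^2P)\le4\Lambda.$$

Over the draw of $H$, the $v_a$ are independent and symmetric. Their joint law is thus unchanged if we multiply them by independent uniform signs $\xi_a$. After this multiplication, the substitution $w_a'=\xi_aw_a$ shows that the minimum error equals $m-\xi^\top K\xi$. For a standard Gaussian vector $g$,
$$\mathbb E_\xi e^{\xi^\top K\xi/4}=\mathbb E_g\mathbb E_\xi e^{\langle\xi,K^{1/2}g\rangle/\sqrt2}\le\mathbb E_ge^{g^\top Kg/4}=\det(\mathbf I-K/2)^{-1/2}\le e^{\operatorname{tr}K/2}.$$
Hence $\mathbb E_He^{(m-\rho_i(\theta))/4}\le e^{2\Lambda}$. Different listeners have independent gains, so
$$\Pr[\bar\rho(\theta)\le m/2]\le e^{2M\Lambda-Mm/8}\le e^{-7M\Lambda}.\tag{4}$$

*Step 3: the whole ball.* Let $\eta=M^{-3/2}/16$. If $\|\theta-\theta'\|\le\eta$, the noiseless observations differ by at most $\sqrt M\eta$ for every $w$. By Pinsker's inequality, the two laws of $(w,Y)$ are within $\sqrt M\eta$ in total variation. An optimal estimator has squared error at most $4m^2$. Hence
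$$|\rho_i(\theta)-\rho_i(\theta')|\le4m^2\sqrt M\eta\le m/4.$$

Since $n\le N/200$, the ball contains an $\eta$-net of size at most
$$\big(1+2\sqrt{3MnP}/\eta\big)^{2Mn}\le\big(1+N^{5/2}\sqrt P\big)^{2Mn}\le e^{6M\Lambda}.$$
Apply (4) at every point of the net. Except with probability $e^{-M\Lambda}\le e^{-N}$, we get $\bar\rho\ge m/4$ on $\mathcal B$. ∎

**Remark 4.3 (Rayleigh fading).** For independent $\mathcal{CN}(0,1)$ gains, condition on all $|h_{ik}|^2\le N$. This event fails with probability at most $N^2e^{-N}$, and conditioning on it preserves independence and symmetry. Rescaling the gains replaces $P$ by $NP$. The theorem then holds with $2\ell$ in place of $\ell$, with this additional failure probability.

**Remark 4.4 (polling is optimal).** In the range of Theorem 4.3, suppose $d=1$, all $|h_{ik}|=1$ and $P\ge N$. Put $r=\lceil\frac14\log_3P\rceil\le\ell$. Sample $nr$ distinct workers uniformly and assign $r$ of them to each channel use. They round their inputs to $\pm1$ without bias and transmit with amplitudes $3^{-j}\sqrt P$, $0\le j<r$.

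At every receiver, distinct sign patterns are at distance at least $3^{-(r-1)}\sqrt P\ge P^{1/4}$. Nearest-point decoding therefore fails with probability at most $e^{-\sqrt P/4}$ per use. The sample mean has error at most
$$\frac1{nr}+4ne^{-\sqrt P/4}=O\Big(\frac1{n\ell}\Big),$$
which matches Theorem 4.3.

### D. Analysis on Random Channels with Local Knowledge

Theorem 4.3 bounds $n$, so it leaves room for savings from coding across many coordinates. We now bound $\tau$ in every dimension.

A scheme has *local knowledge* if $X_k=f_k(x_k,\mathbf h_k,R)$, where $\mathbf h_k=(h_{ik})_{i\ne k}$, the maps $f_k$ are fixed in advance, and $R$ is independent of $H$. Decoders may still use all of $H$. The power constraint holds for each $H$, and the expectation defining $\mathcal E$ now includes $H$.

The proof plants a ladder in the channel without changing the law of any single transmitter's gains. The scheme need not work on the planted channel. Submodularity nevertheless bounds the resulting loss by terms that each involve only one planted transmitter.

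**Theorem 4.4.** Let the gains $h_{ik}$, $i\ne k$, be i.i.d. and symmetric, with $\mathbb E|h_{ik}|^2\le1$. If $1\le\tau\le\sqrt N/(14\ell)$, every one-shot scheme with local knowledge, in any dimension, has
$$\mathcal E\ge\frac1{16000\,N\tau^2\ell^2}.$$

*Proof.* Put $\lambda=\tau\ell$. The hypothesis forces $\lambda>1$ and $N\ge196$. Set
$$m=\lceil13\lambda\rceil\le14\lambda\le\sqrt N,\qquad b=\lfloor N/m^2\rfloor,\qquad D=b/40,\qquad L=3n\ell.$$
Then $m+mb\le N/2$ and $b\ge N/(2m^2)$. It suffices to show that $N^2\mathcal E>D$, so suppose otherwise.

Let all inputs be independent and uniform on $[-1,1]^d$. All entropies and informations are conditional on $(H,R)$. Call workers $1,\dots,m$ *listeners* and the others *senders*.

*Step 1: senders with small increments.* Let $\Gamma_0$ have independent components $\mathcal{CN}(0,\frac12\mathbf I)$ and $\mathcal N(0,D\mathbf I)$. For a listener $i$ and a set $J$ of senders, define
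$$F_i(J)=\mathsf h\Big(\sum_{k\in J}(h_{ik}X_k,x_k)+\Gamma_0\Big)-\mathsf h(\Gamma_0).$$
Since $D\ge1/40$ and $d\le n$, Lemma 4.2(a) gives
$$F_i(J)\le n\ln(1+2NP)+\tfrac d2\ln(1+14N)\le L.$$

Order the senders uniformly at random. By Lemma 4.2(b), the expected increments of $F_i$ are nonnegative and nonincreasing. The one at position $\lfloor N/2\rfloor+1$ is therefore at most $2L/N$. By averaging, there are fixed disjoint sets of senders $C$ and $T$, of sizes $\lfloor N/2\rfloor$ and $mb$, such that
$$\sum_{i\le m}\sum_{k\in T}\omega_{ik}\le\frac{2m^2bL}N\le2L,\qquad\omega_{ik}:=F_i(C\cup\{k\})-F_i(C).\tag{5}$$

*Step 2: decoding the sum over $C$.* Suppose we are given $R$, $(\mathbf h_k)_{k\in C}$ and $\sum_{k\in C}h_{ik}X_k+Z$, with $Z\sim\mathcal{CN}(0,\mathbf I)$. Simulate all workers outside $C$ with fresh gains and inputs. This reproduces the original experiment, because the signals from $C$ do not depend on the other workers' gains.

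Run listener $i$'s decoder, multiply its output by $N$, and subtract the simulated inputs. This gives an estimator $\phi_i$ of $\sum_{k\in C}x_k$ with mean squared error at most $dD$.

*Step 3: planting.* Divide $T$ into groups $T_1,\dots,T_m$ of size $b$. Draw $g_1,\dots,g_m$ independently from the gain distribution. For $i\le m$ and $k\in T_a$, set
$$h_{ik}=\begin{cases}g_i,&a\le i,\\-g_i,&a>i.\end{cases}$$
Draw all other gains independently, as before.

By symmetry, each $\mathbf h_k$ with $k\in T$ keeps its original law and is independent of $(\mathbf h_l)_{l\in C}$. The number $\omega_{ik}$ is the expectation of a function of these variables and $R$ alone. So (5) still holds. We use the planted law from now on.

*Step 4: recovering a group.* Put $U_a=(V_a,W_a)=\sum_{k\in T_a}(X_k,x_k)$ and $\gamma=1+\sum_i|g_i|^2$. Given $H$, let $\Gamma$ and $\Gamma'$ be fresh independent vectors, each with independent components $\mathcal{CN}(0,\mathbf I/(4\gamma))$ and $\mathcal N(0,D\mathbf I)$. Define
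$$A_a=U_{\le a}+\Gamma,\qquad B_a=U_{\ge a}+\Gamma',\qquad O_a=\sum_{k\in C\cup(T\setminus T_a)}(h_{ak}X_k,x_k)+\Gamma_0.$$

The vector $O_a^{(1)}-g_a(A_a^{(1)}-B_a^{(1)})$ equals $\sum_{k\in C}h_{ak}X_k$ plus Gaussian noise of variance $\frac12+|g_a|^2/(2\gamma)\le1$. Add fresh noise to bring this variance to $1$, and apply $\phi_a$. Call the result $\hat S$. By Step 2, it estimates $\sum_{k\in C}x_k$ with mean squared error at most $dD$.

Now consider
$$\tfrac12\big(A_a^{(2)}+B_a^{(2)}-O_a^{(2)}+\hat S\big).$$
It differs from $W_a$ by half the sum of the error of $\hat S$ and three independent $\mathcal N(0,D\mathbf I)$ vectors. Its mean squared error is thus at most $dD$. The entropy power inequality gives $\mathsf h(W_a)\ge\frac d2\ln(4b)$, so
$$I(U_a;A_a,B_a,O_a)\ge\frac d2\ln\frac{4b}{2\pi eD}\ge d.$$

Given the inputs of $T$, the vector $O_a$ is independent of $(U_a,A_a,B_a)$. By Lemma 4.2(b),
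$$I(U_a;O_a\mid A_a,B_a)\le I\big((x_k)_{k\in T};O_a\big)\le\sum_{k\in T}\omega_{ak}.$$
Together with Lemma 4.2(c), this yields
$$d\le I(U_a;A_a)+I(U_a;B_a)+\sum_{k\in T}\omega_{ak}.\tag{6}$$

*Step 5: summing.* Lemma 4.2(a) and (b) give
$$\sum_aI(U_a;A_a)\le n\,\mathbb E\ln(1+4\gamma mbP)+\tfrac d2\ln(1+14N)\le L.$$
The last step uses Jensen's inequality and $4mb\,\mathbb E\gamma\le4mb(m+1)\le N^2$. The same bound holds for the $B_a$.

Summing (6) over $a$ and using (5) gives $md\le4L=12\lambda d$. This contradicts $m\ge13\lambda$. ∎

## V. Conclusion

The one-shot exchange of DWFL does not extend to general link-dependent gains, whatever code is used. Sign changes alone can reduce the high-SNR advantage of superposition from $N$ to two. At $P=N^2$, error $O(N^{-2})$ on the ladder channel takes $\Omega(N/\log N)$ channel uses per coordinate in one round, but only $O(1)$ in two rounds through a leader.

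Two cases remain open. We do not know whether the $\sqrt N$ barrier implied by Theorem 4.4 can be raised to $N$. We also have no polynomial bound per coordinate for random gains when full channel knowledge and arbitrarily long blocks are both allowed.
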